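# String Extension Learning Through Noisy Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

String extension classes are identifiable in the limit from error-free positive data. This paper extends that theorem to texts whose items are independently corrupted by a known channel, and determines how much repetition a learner then needs. Call a text $\beta$-rich if each word of some characteristic sample occurs at least $n^\beta$ times among the first $n$ items, for all large $n$. For every channel and every $0<\beta<1$, a series test decides whether all string extension classes are identifiable, with probability one, from $\beta$-rich texts. The test is evaluated for random deletion, substitution and insertion at any rates $q,s,r<1$, not all zero, over two or more letters. The exact condition is $\beta\ge 1/2$ if $2q+r<1$, and $\beta>1-\frac{1-q}{2(q+r)}$ otherwise. Strictly above the threshold the learner is explicit, and it runs in polynomial time if the rates are rational and the extension function is computable in polynomial time.

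## 1 Introduction

A learner of natural language must generalize from words that it often mishears. Heinz (2010, Theorem 5) proved that every string extension class is identifiable in the limit from positive data in the sense of Gold (1967). His learner maps each observed string to a finite set of grammar elements and collects these sets, so a single misheard word can spoil it permanently. Nor does it suffice to discard rare observations. If the only word is $ab$ and each letter is lost with probability $2/3$, then the non-word $a$ is heard twice as often as $ab$.

This paper shows that the theorem survives random deletion, substitution and insertion at all known rates below one, provided the words of a characteristic sample are repeated often enough. It also finds the exact exponent of repetition required (Theorem 4) and gives a necessary and sufficient condition for every other channel (Theorem 2). The text is otherwise arbitrary: it need not come from a distribution, and its words may be of any length. Heinz's theorem is the noiseless case of the construction, where no repetition is required. Under one further condition on the text, either the deletion rate or the substitution rate may be unknown (Theorem 5).

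The closest earlier result is that of Wu and Heinz (2023). They let non-words intrude into the text and remove them by relative frequency, which requires genuine data to be uniformly present and more frequent than the noise. Here almost every item may be damaged, genuine words may have frequency tending to zero, and non-words may be heard far more often than words. Heinz, Kasprzik and Kötzing (2012) generalized Heinz's theorem to lattice classes, with error-free data; the positive results below extend to those classes. Sakakibara and Siromoney (1992) studied random edit noise in PAC learning from labeled examples, under restrictions on the noise rate. Tantini, de la Higuera and Janodet (2006) studied non-random noise, and the plan of cleaning the data before passing them to an ordinary learner appears there.

Several techniques are borrowed. The series test is modeled on Kakutani (1948). Its proof uses tests between convex sets of distributions (Le Cam, 1986), in the minimax form of Goldenshluger, Juditsky and Nemirovski (2015), and testing with finitely many errors (Dembo and Peres, 1994). The complex analysis follows work on recovering a distribution from independent samples with *erased* coordinates (Moitra and Saks, 2013; Polyanskiy, Suresh and Wu, 2017; De, O'Donnell and Servedio, 2017b). In particular, the exponent found here for $r=0$, with its transition at one half, corresponds to the one Polyanskiy et al. found for erasures. Erasures leave positions intact, whereas deletions and insertions do not. That difficulty is handled by a matrix version of generating functions from trace reconstruction (De et al., 2017a; Nazarov and Peres, 2017), especially the subword polynomial of Chen et al. (2021). Ban et al. (2019) recover distributions through deletions, for boundedly many strings of one length.

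Notation is fixed in §2. Arbitrary channels are treated in §3 and edit noise in §4. In §5 the repetition of words is replaced, for several subregular classes, by the repetition of grammar elements in short words. Further classes and kinds of noise appear in §6, and open questions in §7.

## 2 Preliminaries

The alphabet $\Sigma$ is finite with $|\Sigma|\ge2$, and $\lambda$ is the empty string. A *text* $t=t(1),t(2),\dots$ is a sequence over $X=\Sigma^*\cup\{\#\}$, where $\#$ is a pause. Its first $n$ items form $t[n]$. The set of strings occurring in it is $\mathrm{content}(t)$, and $t$ is a text *for* that language. Let $c_w(n)$ be the number of occurrences of $w$ in $t[n]$. For $0\le\beta<1$, the string $w$ is *$\beta$-frequent* in $t$ if $c_w(n)\ge n^\beta$ for all large $n$.

A *string extension function* $f$ maps each string to a finite subset of some set $A$. Put $f(S)=\bigcup_{w\in S}f(w)$. A finite $G\subseteq A$ is a *grammar* for the language $\{w:f(w)\subseteq G\}$, and $\mathcal L_f$ is the class of these languages. If $L\in\mathcal L_f$, then $f(L)$ is finite and is a grammar for $L$. A finite $S\subseteq L$ with $f(S)=f(L)$ is a *characteristic sample*.

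For example, $\mathrm{fac}_k(w)$ is the set of factors of $w$ of length $k$ if $|w|\ge k$, and is $\{w\}$ otherwise. If $|w|<k$, the class $\mathcal L_{\mathrm{fac}_k}$ contains both $\Sigma^*$ and $\Sigma^*\setminus\{w\}$.

For distributions on a countable set, put
$$H^2(P,Q)=1-\sum_y\sqrt{P(y)Q(y)},\qquad \chi^2(P,Q)=\sum_y\frac{(P(y)-Q(y))^2}{Q(y)}.$$
The function $H^2$ is jointly convex, $1-H^2$ is multiplicative over products, and $\frac18\|P-Q\|_1^2\le H^2\le\chi^2$.

Besides Chernoff bounds and the Borel–Cantelli lemma, two standard facts are used.

- *Hoeffding's inequality.* A sum of $n$ independent variables in $[-M,M]$ deviates from its mean by $d$ or more with probability at most $2e^{-d^2/(2nM^2)}$.
- *The minimax theorem* (Sion, 1958). If $h$ ranges over a compact convex set, $z$ ranges over a convex set, and $\Phi(h,z)$ is separately continuous, convex in $h$ and concave in $z$, then $\min_h\sup_z\Phi=\sup_z\min_h\Phi$.

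## 3 Channels and Filters

**Definition 1** A *channel* $K$ assigns to each $x\in X$ a distribution $K(x,\cdot)$ on $X$. On a text $t$, the learner observes independent items $Y_i\sim K(t(i),\cdot)$. It *identifies $L$ from $t$ through $K$* if, with probability one, its conjectures on $Y[1],Y[2],\dots$ converge to a grammar for $L$.

An input distribution $\mu$ gives the output distribution $\mu K$. The notation $\mathbb E_x$ means expectation over $Y\sim K(x,\cdot)$. Except in §4.3, a learner may depend on $K$. In the present section it need not be computable.

**Definition 2** A text for $L\in\mathcal L_f$ is *$\beta$-rich* if all words of some characteristic sample are $\beta$-frequent in it. The class $\mathcal L_f$ is *$\beta$-identifiable through $K$* if one learner identifies each $L\in\mathcal L_f$ through $K$ from each of its $\beta$-rich texts.

Every text for $L$ is $0$-rich. A text drawn independently from a distribution with support $L$ is almost surely $\beta$-rich for every $\beta<1$.

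**Definition 3** A *filter* $F$ maps finite sequences to finite sets of strings. It is *$\beta$-reliable on $t$* through $K$ if, with probability one,

1. $F(Y[n])\subseteq\mathrm{content}(t)$ for all large $n$, and
2. each $\beta$-frequent string belongs to $F(Y[n])$ for all large $n$.

It is *$\beta$-reliable* if this holds on every text. The *filtered string extension learner* is $\phi_{f,F}(Y[n])=f(F(Y[n]))$.

**Theorem 1** *Let $t$ be a $\beta$-rich text for $L\in\mathcal L_f$. If $F$ is $\beta$-reliable on $t$ through $K$, then $\phi_{f,F}$ identifies $L$ from $t$ through $K$.*

**Proof:** Let $S$ be a characteristic sample of $\beta$-frequent words. Almost surely $S\subseteq F(Y[n])\subseteq L$ for all large $n$, and then $f(F(Y[n]))=f(L)$. □

Without noise, $F=\mathrm{content}$ is $0$-reliable and $\phi_{f,F}$ is Heinz's learner, so his theorem is recovered. The real question is when reliable filters exist. The answer depends on how well other strings can imitate a given one.

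**Definition 4** For $w\in\Sigma^*$ and $0\le\alpha\le1$, let
$$\Delta_w(\alpha)=\inf\{H^2(\mu K,\nu K):\mu(w)\ge\alpha,\ \nu(w)=0\},$$
where $\mu$ and $\nu$ are distributions on $X$.

The function $\Delta_w$ is nondecreasing, and it is convex because $H^2$ is.

**Remark 1** For $0<\beta<1$, convergence of $\sum_n\Delta_w(\min\{1,cn^{\beta-1}\})$ does not depend on $c>0$. This follows from the integral test by rescaling $n$.

**Lemma 1** *Let $0<\alpha<1$ and $\delta>0$, and let $b$ be the right derivative of $\Delta_w$ at $\alpha$. There is a bounded $h:X\to\mathbb R$ such that $\mathbb E_xe^{h(Y)}\le1$ for all $x\ne w$, and $\mathbb E_xe^{-h(Y)}\le e^{d(x)}$ for all $x$, where*
$$d(x)=-2\Delta_w(\alpha)-2b(\mathbf 1[x=w]-\alpha)+\delta .$$

**Proof:** Choose $M>0$ with $2e^{-M}\le\delta$. For $h\in[-M,M]^X$ and distributions $\mu,\nu$ with $\nu(w)=0$, put
$$\Phi(h;\mu,\nu)=\sum_y\left(\nu K(y)e^{h(y)}+\mu K(y)e^{-h(y)}\right)+2b(\mu(w)-\alpha).$$
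For fixed $\mu,\nu$, take $h=\frac12\ln(\mu K/\nu K)$, truncated to $[-M,M]$ and arbitrary where both distributions vanish. The sum is then at most $2-2H^2(\mu K,\nu K)+2e^{-M}$. By convexity,
$$H^2(\mu K,\nu K)\ge\Delta_w(\mu(w))\ge\Delta_w(\alpha)+b(\mu(w)-\alpha).$$
Hence $\min_h\Phi\le2-2\Delta_w(\alpha)+\delta$.

The minimax theorem applies, with the product topology for $h$ and the $\ell^1$ topology for $(\mu,\nu)$. So one $h$ satisfies this bound for all $\mu,\nu$. Put $A_+=\sup_{x\ne w}\mathbb E_xe^{h}$ and $A_-(x)=\mathbb E_xe^{-h}$. Taking point masses gives $A_++A_-(x)\le2+d(x)$. Therefore $A_+A_-(x)\le(1+d(x)/2)^2\le e^{d(x)}$, and $h-\ln A_+$ is the required function. □

**Lemma 2** *Let $0<\beta<1$ and suppose $\sum_n\Delta_w(n^{\beta-1})<\infty$. Then no learner identifies both $\Sigma^*\setminus\{w\}$ and $\Sigma^*$ through $K$, even if it need only succeed on texts in which every word of the target is $\beta$-frequent.*

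**Proof:** By Remark 1 there are $\mu_n,\nu_n$ with $\mu_n(w)\ge\min\{1,4n^{\beta-1}\}$, $\nu_n(w)=0$ and $\sum_nH^2(\mu_nK,\nu_nK)<\infty$. Fix a distribution $\pi$ with support $\Sigma^*\setminus\{w\}$. Independently for each $n$, draw $t(n)$ from $(\nu_n+\pi)/2$ and $t'(n)$ from $(\mu_n+\pi)/2$.

In both texts, each string $x\neq w$ has probability at least $\pi(x)/2$ at every step. In $t'$, the string $w$ has probability at least $2n^{\beta-1}$ at all late steps. By Chernoff bounds and Borel–Cantelli, $t$ and $t'$ are almost surely texts of the stated kind for the two languages.

Let $P_n$ and $Q_n$ be the laws of $Y[n]$ in the two cases. They are product distributions. By joint convexity, the values of $H^2$ between corresponding factors are summable and at most $1/2$. Thus $1-H^2(P_n,Q_n)$ is bounded away from zero.

Let $E_n$ be the event that the $n$th conjecture generates $\Sigma^*\setminus\{w\}$. A successful learner has $P_n(E_n)\to1$ and $Q_n(E_n)\to0$. The Cauchy–Schwarz inequality then gives
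$$1-H^2(P_n,Q_n)\le\sqrt{P_n(E_n)Q_n(E_n)}+\sqrt{P_n(E_n^c)Q_n(E_n^c)}\to0,$$
a contradiction. □

**Theorem 2** *For every channel $K$ and every $0<\beta<1$, the following are equivalent.*

1. *There is a $\beta$-reliable filter through $K$.*
2. *For every $f$, the class $\mathcal L_f$ is $\beta$-identifiable through $K$.*
3. *For every $k$, the class $\mathcal L_{\mathrm{fac}_k}$ is $\beta$-identifiable through $K$.*
4. *For every string $w$, $\sum_n\Delta_w(n^{\beta-1})=\infty$.*

**Proof:** Theorem 1 gives $1\Rightarrow2$, the step $2\Rightarrow3$ is immediate, and Lemma 2 gives $3\Rightarrow4$.

Assume 4 and fix $w$. Put $\alpha_i=\beta i^{\beta-1}$. Let $h_i$ and $b_i$ come from Lemma 1 with $\alpha=\alpha_i$ and $\delta=2^{-i}$. By convexity, $b_1\ge b_2\ge\dots\ge0$. Define
$$S_w(n)=\sum_{i\le n}h_i(Y_i),\qquad V_w(n)=\sum_{i\le n}\Delta_w(\alpha_i).$$
By Remark 1, $V_w(n)\to\infty$. Say that $w$ *passes* at time $n$ if $S_w(n)>V_w(n)$. If $w\notin\mathrm{content}(t)$, then by Markov's inequality it passes with probability at most $e^{-V_w(n)}$.

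Suppose $w$ is $\beta$-frequent. The numbers $D_i=c_w(i)-\sum_{j\le i}\alpha_j\ge c_w(i)-i^\beta$ are bounded below by some $-C\le0$. Summation by parts gives
$$\sum_{i\le n}b_i(\mathbf 1[t(i)=w]-\alpha_i)=b_nD_n+\sum_{i<n}(b_i-b_{i+1})D_i\ge-Cb_1 .$$
So $w$ fails with probability at most
$$e^{V_w(n)}\,\mathbb Ee^{-S_w(n)}\le e^{1+2Cb_1}e^{-V_w(n)}.$$

Now list the strings as $w_1,w_2,\dots$. For each $i$ choose test times $i\le n_{i,1}<n_{i,2}<\cdots$ with $V_{w_i}(n_{i,j})\ge i+j$. Let $F(Y[n])$ be the finite set of strings that have been tested by time $n$ and passed their latest test.

Since $\sum_{i,j}e^{-i-j}<\infty$, almost surely only finitely many tests in total are passed by strings outside $\mathrm{content}(t)$. Each such test is superseded by a later one. Likewise, each $\beta$-frequent string almost surely fails only finitely many tests. Hence $F$ is $\beta$-reliable. □

## 4 String Extension Learning Through Edit Noise

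**Definition 5** The *edit channel* with rates $q,s,r\in[0,1)$ leaves $\#$ unchanged and acts on a string in three steps, with all choices independent.

1. Each letter is deleted with probability $q$.
2. Each surviving letter is replaced, with probability $s$, by a uniformly random letter.
3. At the beginning and after each surviving letter, a run of uniformly random letters is inserted. The run has length $j$ with probability $(1-r)r^j$.

Throughout this section and the next, put
$$p=1-q,\quad \rho=\frac{q+r}{p},\quad \rho_*=\max\{1,\rho\},\quad \gamma=1-\frac1{2\rho_*},\quad \varepsilon=\frac{p(1-s)(1-r)}{12}.$$
Note that $\rho<1$ exactly when $2q+r<1$.

### 4.1 An explicit learner

The learner gives each observation a signed weight as evidence for $w$. The weights are chosen so that the contributions of all other words nearly cancel on average.

An *embedding* of $w=w_1\cdots w_k$ in $x$ is a choice of increasing positions of $x$ that spell $w$. It divides the other letters of $x$ into gaps numbered $0,\dots,k$. For $J\subseteq\{0,\dots,k\}$, let
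$$P_{w,J}(x;\zeta)=\sum_{\text{embeddings}}\zeta^{\,\text{total length of the gaps in }J}.$$
Thus $P_{w,J}(x;0)$ counts the embeddings whose gaps in $J$ are empty. Call $J$ *full* if it contains all gaps. In that case $P_{w,J}(x;\zeta)=\binom xw\zeta^{|x|-k}$, where $\binom xw$ is the number of embeddings, and $P_{w,J}(x;0)=\mathbf 1[x=w]$.

**Lemma 3** *For each $w$ of length $k$ and each $J$, there are rational functions $e(y;u)$ of $u$, with real coefficients, such that the following hold for all strings $x,y$ whenever $\operatorname{Re}u>\rho$.*

*(a) $\mathbb E_x\,e(Y;u)=P_{w,J}(x;\zeta)$, where $\zeta=(u-1)/(u+1)$.*

*(b) $|e(y;u)|\le\varepsilon^{-k-1}(|y|+1)^k$.*

*(c) If $J$ is full, then*
$$|e(y;u)|\le(k+1)\,\varepsilon^{-k-1}\left(\frac{|u+1|^2}{2(1-r)(\operatorname{Re}u-\rho)}\right)^k .$$

**Proof:** Matrices are indexed by $0,\dots,k$, norms are Euclidean operator norms, and a bar denotes the average over $a\in\Sigma$. Let $N_a$ have entry $1$ at $(j-1,j)$ whenever $w_j=a$, and $0$ elsewhere. Then $\|N_a\|\le1$.

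Put $v=p(u+1)$, so that $\operatorname{Re}v-(1+r)=p(\operatorname{Re}u-\rho)>0$. Let $\Omega$ be diagonal, with entry $1-2/v$ at indices in $J$ and $1$ at the others. Define
$$W_a=\Omega+\frac\varepsilon pN_a,\qquad R=(1-r)I+r\overline W,\qquad M_a=\frac{W_a-s\overline W}{1-s}\,R^{-1}.$$
The diagonal part $R_0$ of $R$ has entries $1$ or $1-2r/v$, of modulus at least $(1-r)/2$. Also $\|R-R_0\|\le\varepsilon/p\le(1-r)/4$. So $R$ is indeed invertible, and $\|R^{-1}\|\le4/(1-r)\le1/\varepsilon$. For $y=y_1\cdots y_m$ put $M_y=M_{y_1}\cdots M_{y_m}$ and
$$e(y;u)=\varepsilon^{-k}\,[R^{-1}M_y]_{0,k}.$$

For the bounds, let $D=\Omega R_0^{-1}$. Its diagonal entries are $z=(v-2)/(v-2r)$ at indices in $J$, and $1$ at the others. Since $|v-2r|\le|v|$,
$$1-|z|\ge\frac{1-|z|^2}2=\frac{2(1-r)(\operatorname{Re}v-1-r)}{|v-2r|^2}\ge\frac{2(1-r)(\operatorname{Re}u-\rho)}{|u+1|^2}.\tag{1}$$
In particular $\|D\|\le1$. The matrix
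$$M_a-D=\frac\varepsilon p\left(\frac{N_a-s\overline N}{1-s}-rD\overline N\right)R^{-1}$$
is strictly upper triangular, with norm at most $\frac\varepsilon p\cdot\frac3{1-s}\cdot\frac4{1-r}=1$. Expand $M_y$ using $M_a=D+(M_a-D)$. Terms with more than $k$ strictly upper triangular factors vanish, so
$$\|M_y\|\le\sum_{j\le \min\{k,m\}}\binom mj\|D\|^{m-j}.$$
This gives (b). If $J$ is full, then $\|D\|=|z|$. The binomial theorem gives $\binom mj|z|^{m-j}\le(1-|z|)^{-j}$, and (c) follows from (1).

For (a), all expectations converge absolutely, because $\|M_y\|$ grows polynomially in $|y|$ and run lengths are geometric. Since $\overline M=\overline WR^{-1}$, we have $I-r\overline M=(1-r)R^{-1}$. The expected matrix of one inserted run is therefore
$$(1-r)\sum_jr^j\overline M^{\,j}=R.$$
An input letter $a$, together with the run that follows it if it survives, has expected matrix
$$qI+p\left((1-s)M_a+s\overline M\right)R=qI+p\Omega+\varepsilon N_a .$$
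By independence, $R^{-1}\mathbb E_xM_Y=\prod_i(qI+p\Omega+\varepsilon N_{x_i})$. The diagonal matrix $qI+p\Omega$ has entry $\zeta$ at indices in $J$ and $1$ at the others. Hence the $(0,k)$ entry of the product is $\varepsilon^kP_{w,J}(x;\zeta)$. □

If $\rho<1$, one may take $u=1$ with $J$ full. This gives a bounded weight with mean $\mathbf 1[x=w]$.

**Example 1** For $s=r=0$ and $q<1/2$, this weight is $\binom yw p^{-k}(-q/p)^{|y|-k}$. Table 1 shows the cancellation for $q=1/3$.

| output $y$ | probability | weight for $w=ab$ | weight for $w=a$ |
|---|---|---|---|
| $ab$ | $4/9$ | $9/4$ | $-3/4$ |
| $a$ | $2/9$ | $0$ | $3/2$ |
| $b$ | $2/9$ | $0$ | $0$ |
| $\lambda$ | $1/9$ | $0$ | $0$ |
| mean | | $1$ | $0$ |

Table 1: Weights of the outputs produced by the word $ab$.

If $\rho\ge1$, the point $u=1$ is out of reach, and the value there must be approximated. One formula serves in all cases. For $n\ge1$ put
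$$\ell=2+\ln n,\qquad T=n^{1-\gamma},\qquad B=(\ell/\varepsilon^2)^{k+1}.$$
With $J$ full, define $h_{w,n}(\#)=0$ and
$$h_{w,n}(y)=\frac1{2\pi i}\int_{\operatorname{Re}u=\rho_*+1/\ell}e(y;u)\,\kappa(u)\,du,\qquad \kappa(u)=\frac{T^{u-1}}{u-1}\left(\frac2{u+1}\right)^{2k+2}.\tag{2}$$
Lines of integration run upward. The value is real by conjugate symmetry.

**Lemma 4** *For all $x,y\in X$,*
$$|h_{w,n}(y)|\le Bn^{\gamma-1/2},\qquad\big|\mathbb E_xh_{w,n}(Y)-\mathbf 1[x=w]\big|\le Bn^{\gamma-1}.$$

**Proof:** Pauses are trivial. Since $T^{1/\ell}<2$ and $T^{\rho_*-1}=n^{\gamma-1/2}$,
$$|\kappa(u)|\,|u+1|^{2k+2}\le\begin{cases}2\cdot4^{k+1}\ell\,n^{\gamma-1/2}&\text{if }\operatorname{Re}u=\rho_*+1/\ell,\\ 4^{k+2}\,n^{\gamma-1}&\text{if }\operatorname{Re}u=1/\ell.\end{cases}\tag{3}$$
On either line, $\frac1{2\pi}\int|u+1|^{-2}|du|\le\frac12$. Lemma 3(c) and $k+1\le2^k$ now give
$$|h_{w,n}(y)|\le\left(\frac{4\ell}{\varepsilon(1-r)}\right)^{k+1}n^{\gamma-1/2}\le Bn^{\gamma-1/2}.$$

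By Lemma 3(a) and Fubini's theorem, $\mathbb E_xh_{w,n}(Y)$ is the integral (2) with $P_{w,J}(x;\zeta)$ in place of $e(y;u)$. Move the line to $\operatorname{Re}u=1/\ell$. This is allowed because $|\zeta|<1$ and $\kappa(u)=O(|u|^{-3})$ at infinity in the strip. The only pole crossed is $u=1$, with residue $P_{w,J}(x;0)=\mathbf 1[x=w]$. On the new line,
$$|P_{w,J}(x;\zeta)|\le(1-|\zeta|)^{-k}\le\left(\ell|u+1|^2/2\right)^k,$$
using $\binom xw\le\binom{|x|}k$ and $1-|\zeta|^2=4\operatorname{Re}u/|u+1|^2$. By (3), the remaining integral is at most $8(2\ell)^kn^{\gamma-1}\le Bn^{\gamma-1}$. □

**Definition 6** Put $\hat c_w(n)=\sum_{i\le n}h_{w,n}(Y_i)$ and $m_w(n)=2B^2n^\gamma$. Let
$$F_K(Y[n])=\{w\in\mathrm{content}(Y[n]):\hat c_w(n)>2m_w(n)\}.$$

**Theorem 3** *For every edit channel $K$ and every $\gamma<\beta<1$, the filter $F_K$ is $\beta$-reliable. Hence, for every $f$, the learner $\phi_{f,F_K}$ identifies each $L\in\mathcal L_f$ through $K$ from each $\beta$-rich text.*

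**Proof:** By Lemma 4, the mean of $\hat c_w(n)$ is within $Bn^\gamma$ of $c_w(n)$. By Hoeffding's inequality, $\hat c_w(n)$ deviates from its mean by $B^2n^\gamma$ or more with probability at most $2e^{-B^2/2}$. Now $B^2/2\ge144^{|w|}+\ell^2$, and
$$\sum_nn\sum_we^{-144^{|w|}-\ell^2}<\infty.\tag{4}$$
(The extra factor $n$ is needed in §4.3.) So, almost surely, for all large $n$ and all $w$ simultaneously,
$$|\hat c_w(n)-c_w(n)|\le m_w(n).\tag{5}$$
From then on, no string outside the text is accepted.

A $\beta$-frequent $w$ eventually has $c_w(n)>3m_w(n)$, since $m_w(n)=O(n^\gamma\ell^{2|w|+2})$. It also almost surely appears in $Y$, since it is sent infinitely often and $K(w,w)>0$. So it is accepted at all large times. Theorem 1 gives the second claim. □

**Corollary 1** *Fix rational rates, and let $f$ be computable in polynomial time. Then the learner of Theorem 3 can be implemented in time polynomial in the size of the observed data.*

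**Proof:** There are at most $n$ candidates $w$. The preceding proof is unaffected if both sides of the comparison in Definition 6 are computed only to within $1$. So it suffices to compute each weight to within $1/n$.

For full $J$, we have $R_0^{-1}=\frac{1-rz}{1-r}I$ and $R-R_0$ is nilpotent. Thus the entries of $R^{-1}$ and $M_a$ are polynomials in $z$. Multiplying the matrices yields $e(y;u)$, as a polynomial in $z$ with rational coefficients, in time polynomial in $|w|+|y|$.

The integrand of (2) is therefore $T^{u-1}$ times a rational function that is $O(|u|^{-3})$ and has poles only among $1$, $-1$ and $2r/p-1$. These points lie to the left of the line of integration, where $T^{u-1}$ is bounded. So (2) equals the sum of the residues. The residue at $u_0$ is $T^{u_0-1}$ times a polynomial in $\ln T$, whose rational coefficients are found by power series arithmetic. It can be evaluated to the required precision in polynomial time. □

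### 4.2 The exact threshold

The next two lemmas evaluate the series of Theorem 2. In them, $c$ and $C$ denote positive constants depending only on $K$, $\Sigma$ and $w$, which may change from line to line.

**Lemma 5** *Suppose $\rho<1$. Then $\Delta_w(\alpha)\ge c\alpha^2$ for every $w$. If the rates are not all zero, then $\Delta_a(\alpha)\le C\alpha^2$ for each letter $a$.*

**Proof:** Let $h(y)=e(y;1)$ with $J$ full, and $h(\#)=0$. This function is bounded and has mean $\mathbf 1[x=w]$. For $\mu,\nu$ as in Definition 4, it follows that $\alpha\le\|h\|_\infty\|\mu K-\nu K\|_1$. This gives the first claim.

For the second, there is $x\ne a$ with $\chi^2(K(a,\cdot),K(x,\cdot))<\infty$:

- If $q>0$, take $x=aa$. Then $K(x,\cdot)\ge qK(a,\cdot)$.
- If $s>0$, take another letter. Then $K(x,\cdot)\ge(s/|\Sigma|)K(a,\cdot)$.
- If $q=s=0<r$, take $x=\lambda$. Then $K(a,y)\le(|\Sigma||y|/r)K(\lambda,y)$, and $\mathbb E_a|Y|<\infty$.

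Let $\nu$ be concentrated on $x$, and let $\mu$ put mass $\alpha$ on $a$ and the rest on $x$. Then $\chi^2(\mu K,\nu K)\le C\alpha^2$. □

At higher rates, a word can be hidden much better among longer words.

**Lemma 6** *If $\rho\ge1$ and $|w|=3$, then $\sum_n\Delta_w(n^{\gamma-1})<\infty$.*

**Proof:** Let $U_m$ be the uniform distribution on $\Sigma^m$. Let $\nu=\sum_{m\ne3}\nu_mU_m$, with $\nu_m$ proportional to $(m+1)^{-2}$. For a large number $T$, put $\Lambda=\ln T$ and
$$\Psi(\zeta)=-(1-\zeta)^4\,T^{-u}=\sum_m\sigma_m\zeta^m,\qquad u=\frac{1+\zeta}{1-\zeta},\quad|\zeta|<1 .$$
Since $du/d\zeta=2(1-\zeta)^{-2}$, differentiation gives
$$|\Psi|,\ |\Psi'|,\ |\Psi''|\le C\Lambda^2\,T^{-\operatorname{Re}u}.\tag{6}$$
Here $\operatorname{Re}u>0$, so Cauchy's estimates give $|\sigma_m|\le C\Lambda^2(m+1)^{-2}$. Letting $\zeta\uparrow1$ gives $\sum_m\sigma_m=0$. From $T^{-u}=T^{-1}e^{-2\Lambda\zeta/(1-\zeta)}$ we obtain $\sigma_3=(\frac43\Lambda^3+O(\Lambda^2))/T$. Hence, for a small constant $c_1>0$ and all large $T$,
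$$\mu=\nu+c_1\Lambda^{-2}\sum_m\sigma_mU_m$$
is a distribution with $\mu(w)\ge c\Lambda/T$, while $\nu(w)=0$.

On an input drawn from $U_m$, the output is uniform given its length. So $\mu K$ and $\nu K$ differ only in their length distributions. The output length has generating function $\iota(z)\zeta(z)^m$, where
$$\iota(z)=\frac{1-r}{1-rz},\qquad\zeta(z)=q+pz\,\iota(z).$$
Let $d_j=\mu K(\Sigma^j)-\nu K(\Sigma^j)$. Then
$$d(z):=\sum_jd_jz^j=c_1\Lambda^{-2}\iota(z)\Psi(\zeta(z)).$$
At $\zeta=\zeta(z)$, a direct calculation gives
$$u=\rho+\frac{1-r}p\cdot\frac{1+z}{1-z},$$
so $\operatorname{Re}u>\rho$ for $|z|<1$. By (6), both $|d|$ and $|d'|$ are at most $CT^{-\rho}$ in the unit disc. Parseval's identity for $(z\,d(z))'$ gives
$$\sum_j(j+1)^2d_j^2\le CT^{-2\rho}.\tag{7}$$

Next we show that $\nu K(\Sigma^j)\ge c(j+1)^{-2}$. Run the channel from left to right on an infinite input. Let $m$ be the number of input letters read when the $j$th output letter appears, with $m=0$ if $j=0$. Then $m$ is at most the position of the $j$th surviving letter, which has mean $j/p$. So $m\le2j/p$ with probability at least $1/2$.

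Given the past, with probability $(1-r)q^4$ nothing more is inserted at this point and the next four letters are deleted. In that case the first $m+4$ input letters produce exactly $j$ output letters. Therefore
$$\sum_{4\le m'\le2j/p+4}U_{m'}K(\Sigma^j)\ge(1-r)q^4/2 .$$
The right side is positive, because $\rho\ge1$ forces $q>0$. Each such $m'$ has $\nu_{m'}\ge c(j+1)^{-2}$, which proves the claim.

Together with (7), this gives $H^2(\mu K,\nu K)\le\sum_jd_j^2/\nu K(\Sigma^j)\le CT^{-2\rho}$. Finally take $T=n^{1-\gamma}(\ln n)^{3/4}$. For large $n$ we have $\mu(w)\ge n^{\gamma-1}$. Since $1-\gamma=1/(2\rho)$,
$$\Delta_w(n^{\gamma-1})\le\frac C{n(\ln n)^{3\rho/2}},$$
which is summable. □

**Theorem 4** *Let $K$ be an edit channel whose rates are not all zero, and let $0<\beta<1$. Every string extension class is $\beta$-identifiable through $K$ if and only if*
$$\beta\ge\frac12\ \text{ when }2q+r<1,\qquad\quad\beta>1-\frac{1-q}{2(q+r)}\ \text{ when }2q+r\ge1 .$$
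*If the condition fails, even $\mathcal L_{\mathrm{fac}_4}$ is not $\beta$-identifiable, by any learner.*

**Proof:** Suppose $\rho<1$. By Lemma 5, the series of Theorem 2 diverges for all $w$ if $\beta\ge1/2$, and converges for $w=a$ if $\beta<1/2$.

Suppose $\rho\ge1$. Theorem 3 covers $\beta>\gamma$. If $\beta\le\gamma$, the series converges for $|w|=3$, by Lemma 6 and monotonicity of $\Delta_w$.

In both convergent cases $|w|<4$, so Lemma 2 applies to two languages of $\mathcal L_{\mathrm{fac}_4}$. □

### 4.3 An unknown rate

Now let one of $q$ and $s$ be unknown, and call it $\tau$. The other two rates are known. Write $K_\theta$ for the channel with $\theta$ in place of $\tau$, and $\gamma_\theta$ for its exponent. A *neighbor* of $w$ is obtained by deleting one letter if $\tau$ is the deletion rate, and by changing one letter if $\tau$ is the substitution rate.

Some further assumption is unavoidable. Suppose $L$ is not closed under neighbors, and let $L'$ be its closure. For $\tau>0$, independent samples with support $L$ sent through $K_\tau$ have the same law as suitable independent samples with support $L'$ sent through $K_0$. One missing neighbor of a frequent word is enough to remove the ambiguity.

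**Theorem 5** *There is one filter $F$ such that, for every $\tau\in[0,1)$ and every $\gamma_\tau<\beta<1$, $F$ is $\beta$-reliable through $K_\tau$ on each text $t$ in which some $\beta$-frequent string has a neighbor outside $\mathrm{content}(t)$. Hence $\phi_{f,F}$ identifies each $L\in\mathcal L_f$ from each $\beta$-rich text of this kind.*

**Proof:** Let $\theta\le\tau$ and $\eta=(\tau-\theta)/(1-\theta)$. Then $K_\tau$ equals $Q_\eta$ followed by $K_\theta$, where $Q_\eta$ performs only the operation of unknown rate, at rate $\eta$. Write $\hat c_w(n,\theta)$ and $m_w(n,\theta)$ for the quantities of Definition 6 computed for $K_\theta$, and put
$$c_w(n,\theta)=\sum_{i\le n}Q_\eta(t(i),w).$$
Let $\Theta_n=\{0,\frac1n,\dots,\frac{n-1}n\}$. Averaging Lemma 4 over $Q_\eta$, and using Hoeffding's inequality and (4), gives almost surely
$$|\hat c_w(n,\theta)-c_w(n,\theta)|\le m_w(n,\theta)\le m_w(n,\tau)\tag{8}$$
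for all large $n$, all $w$, and all $\theta\in\Theta_n$ with $\theta\le\tau$.

Also $|Q_\eta(x,w)-\mathbf 1[x=w]|\le(|w|+1)\eta$. This is clear except for deletion with $|x|=|w|+j$, $j\ge1$. In that case it follows from $Q_\eta(x,w)\le\min\{1,((|w|+1)\eta)^j\}$. Therefore
$$|c_w(n,\theta)-c_w(n)|\le(|w|+1)\,n\,\frac{\tau-\theta}{1-\tau}.\tag{9}$$

Call $\theta\in\Theta_n$ *marked* if some $w$ with $|w|\le\ell$ has a neighbor $w'$ such that
$$\hat c_w(n,\theta)-m_w(n,\theta)>\ell^3\big(\hat c_{w'}(n,\theta)+m_{w'}(n,\theta)\big)+1 .$$
Let $\tau_n$ be the least marked value, or $0$ if there is none. We claim that $\tau-1/\ell\le\tau_n\le\tau$ for large $n$.

First take the largest $\theta\le\tau$ in $\Theta_n$, and the pair $w,w'$ promised in the statement. By (8) and (9), the left side is at least $n^\beta-n^{\gamma_\tau+o(1)}$ and the right side is at most $n^{\gamma_\tau+o(1)}$. So this $\theta$ is marked.

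Next take $\theta<\tau-1/\ell$, so that $1/\ell<\eta\le\tau$. For large $n$, all $x$, and all pairs $w,w'$ under consideration,
$$Q_\eta(x,w)\le\ell^3Q_\eta(x,w')+1/n .\tag{10}$$
For substitution, this holds because $Q_\eta(x,w)\le(|\Sigma|/\eta)Q_\eta(x,w')$. For deletion, $\binom xw\le|x|\binom x{w'}$ gives $Q_\eta(x,w)\le(|x|/\eta)Q_\eta(x,w')$, which settles $|x|\le\ell^2$. If $|x|>\ell^2$, the probability that at most $\ell$ letters survive is at most $e^{-(1-\tau)\ell^2/8}\le1/n$ for large $n$, by a Chernoff bound. Summing (10) over $t[n]$ and using (8) shows that $\theta$ is not marked. The claim follows.

The filter applies this estimate to an earlier part of the data. Put $n'=\min\{n,\lfloor\ell\rfloor\}$ and $\theta'=\lfloor n'\tau_n\rfloor/n'$, and define $F(Y[n])=F_{K_{\theta'}}(Y[n'])$. For large $n$, we have $\theta'\in\Theta_{n'}$ and $\tau-2/n'\le\theta'\le\tau$. The error in (9) at $(n',\theta')$ is then at most $2(|w|+1)/(1-\tau)$. For large $n'$, this is at most $m_w(n',\theta')$ for all $w$. Thus
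$$|\hat c_w(n',\theta')-c_w(n')|\le2m_w(n',\theta')\quad\text{for all }w.$$
Strings outside the text are therefore rejected. Each $\beta$-frequent $w$ is accepted at all large times, since it almost surely appears in $Y$ and eventually $c_w(n')>4m_w(n',\tau)$. □

## 5 Subregular examples

So far whole words have had to recur, because $f$ was arbitrary. For the local and piecewise classes it is enough that grammar elements recur, possibly in a different word each time, as long as words are not too long.

**Definition 7** Let $A$ be a finite set of pairs $(w,J)$. The associated *gap function* is $f(x)=\{(w,J)\in A:P_{w,J}(x;0)\ge1\}$.

**Example 2** The pairs $(w,\emptyset)$ with $|w|\le k$ give the Strictly $k$-Piecewise languages.

**Example 3** The pairs $(w,\{1,\dots,k-1\})$ with $|w|=k$, together with the shorter words with full $J$, give the $k$-factor languages. Putting the first or last gap in $J$ expresses prefixes or suffixes, and so gives the Strictly Local languages. Other choices of $J$ give the generalized subsequence languages of Heinz (2010).

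**Theorem 6** *Let $K$ be an edit channel, $f$ a gap function, and $\gamma<\beta<1$. One learner identifies each $L\in\mathcal L_f$ through $K$ from every text $t$ for $L$ such that*

1. *the words in $t[n]$ have length at most $n^{o(1)}$, and*
2. *for all large $n$, each $g\in f(L)$ belongs to $f(t(i))$ for at least $n^\beta$ indices $i\le n$.*

*For the Strictly $k$-Piecewise languages, any $\beta>1/2$ suffices, whatever the rates.*

**Proof:** Pauses contribute zero throughout. For $g=(w,J)\in A$, define $h_{g,n}$ by (2), using this $J$. Lemma 3(b) and (3) give
$$|h_{g,n}(y)|\le C\ell\,(|y|+1)^{|w|}n^{\gamma-1/2}.$$
Since $|P_{w,J}(x;\zeta)|\le(|x|+1)^{|w|}$ for $|\zeta|\le1$, the contour shift in Lemma 4 gives
$$|\mathbb E_xh_{g,n}(Y)-P_{w,J}(x;0)|\le C(|x|+1)^{|w|}n^{\gamma-1}.$$
Put $S_g(n)=\sum_{i\le n}h_{g,n}(Y_i)$. Its mean is within $n^{\gamma+o(1)}$ of $\sum_{i\le n}P_{w,J}(t(i);0)$. This last sum is $0$ if $g\notin f(L)$, and is eventually at least $n^\beta$ if $g\in f(L)$.

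The output length on input $x$ is at most $|x|$ plus a sum of $|x|+1$ geometric variables. So its $j$th moment is $O((|x|+1)^j)$ for each fixed $j$. For independent centered variables, the Marcinkiewicz–Zygmund inequality gives $\mathbb E|\sum_{i\le n}Z_i|^{2j}\le C_jn^j\max_i\mathbb E|Z_i|^{2j}$. Hence
$$\Pr\big(|S_g(n)-\mathbb ES_g(n)|>n^\beta/4\big)\le n^{-2j(\beta-\gamma)+o(1)},$$
which is summable for large $j$. As $A$ is finite, the conjecture $\{g\in A:S_g(n)>n^\beta/2\}$ almost surely equals $f(L)$ for all large $n$.

If $J=\emptyset$, then $e(y;u)$ does not depend on $u$ and has mean exactly $\binom xw$. Using it as the weight, the same argument works with $1/2$ in place of $\gamma$. □

## 6 Other examples

The filters do not depend on $f$, so other learners can use them too. A learner is *set-driven* if its conjecture depends only on the set of strings seen. Suppose such a learner $\phi$ identifies $L$ from all error-free texts. By the locking sequence lemma (Blum and Blum, 1975), there is a finite $S\subseteq L$ such that $\phi(S')$ is one fixed grammar for $L$ for all finite $S'$ with $S\subseteq S'\subseteq L$. Call $S$ a *locking set*.

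**Corollary 2** *Let $\phi$, $L$ and $S$ be as above, and let $F$ be $\beta$-reliable through $K$. Then $\phi\circ F$ identifies $L$ through $K$ from every text for $L$ in which the words of $S$ are $\beta$-frequent.*

**Proof:** Almost surely $S\subseteq F(Y[n])\subseteq L$ for all large $n$. □

**Example 4** Lattice classes have set-driven learners, and they include the pattern languages and the $k$-reversible languages (Heinz et al., 2012). All of them are therefore identifiable through every known edit channel, from texts in which the words of a locking set are $\beta$-frequent for some $\beta>\gamma$.

**Example 5** Intrusions can be combined with edit noise. Let $L\in\mathcal L_f$, and let $\delta$ be known. Suppose that, from some time on, each string outside $L$ occurs at most $\delta n$ times in $t[n]$. Suppose also that each word of a characteristic sample eventually occurs at least $\delta n+n^\beta$ times, where $\beta>\gamma$. Raise the threshold in Definition 6 to $\delta n+2m_w(n)$. By (5), the filter eventually rejects all intruders and accepts the sample, so the learner still converges to $f(L)$.

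## 7 Conclusion and open questions

String extension learning does not depend on hearing words correctly. For any known channel acting independently on the items of a text, one series decides which exponents of repetition allow all string extension classes to be identified. For edit noise some exponent below one always suffices. The critical exponent is $1/2$ until $2q+r$ reaches one, and it rises after that. Once any noise is present, the substitution rate has no effect on it.

Three questions remain. First, Theorem 5 allows only one unknown rate. It would be useful to know which subregular classes can be identified when all three are unknown. Second, the exponents in Theorem 6 are sufficient, but no matching lower bound is proved here for texts with short words. Third, errors in speech depend on context. Theorem 2 applies to such channels, including those given by probabilistic finite-state transducers. It is left open whether their critical exponents can be computed from the transducer.
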